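# Noise Contrastive Estimation for Conditional Models: A Short Proof of Consistency and Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Collins (2018) studied two forms of noise contrastive estimation (NCE) for conditional models, one based on ranking and one on binary classification. We derive their consistency and efficiency results from a single elementary lemma about likelihoods on a finite set. For ranking, the information matrix is a conditional variance, and Jensen's inequality bounds the loss of efficiency by $O(1/K)$ for every number $K\ge1$ of negative examples. This improves the original bound of $O(1/\sqrt K)$. For classification, the original efficiency statement is false as printed. We find the true limiting covariance, show that it never exceeds that of maximum likelihood, and determine exactly when the two are equal.

## 1 Introduction

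Let $s(x,y;\theta)$ be a score for an input $x$ and a label $y$. We are interested in fitting the model

$$
p(y|x;\theta)=\frac{\exp s(x,y;\theta)}{Z(x;\theta)},\qquad Z(x;\theta)=\sum_{y\in\mathcal Y}\exp s(x,y;\theta). \tag{1}
$$

The maximum-likelihood estimator (MLE) is costly when there are many labels. NCE (Gutmann and Hyvärinen, 2012) avoids the sum in (1) by comparing each observed label with $K$ labels drawn from a noise distribution.

The main theorem of Ma and Collins (2018) says when the ranking and binary forms of NCE are consistent, and how their efficiency compares with that of the MLE. Their proof treats the two forms separately and uses seventeen lemmas. The proof given here uses one lemma, which also covers the MLE. It relies only on textbook tools, chiefly the strong law, the central limit theorem and the implicit function theorem. The results are as follows.

- For every $K\ge1$, ranking NCE is consistent whenever the model is correct. Binary NCE is consistent when the model is also self-normalized, and can fail otherwise.

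- For every $K\ge1$, the asymptotic covariance of ranking NCE is at most $1+(2\rho-1)/K$ times that of the MLE. Here $\rho$ is the largest ratio of data probability to noise probability.

- The asymptotic covariance of binary NCE converges at rate $1/K$ to a matrix no larger than that of the MLE. The two agree exactly when $\nabla_\theta\log Z(x;\theta^*)$ does not depend on $x$.

The last item corrects Theorem 4.7 of Ma and Collins, which asserts agreement without this condition. We give a counterexample to that assertion, and prove it in every case where it is true.

## 2 Basic Assumptions

The setting is that of Ma and Collins.

- The input set $\mathcal X$ and the label set $\mathcal Y$ are finite.
- The examples $(x^{(i)},y^{(i)})$ are i.i.d. copies of $(X,Y)\sim p_{X,Y}$, and $p_X(x)>0$ for all $x$.
- The parameter $\theta$ ranges over $\Theta\subseteq\mathbb R^d$. The binary method has a further parameter $\gamma\in\Gamma\subseteq\mathbb R$.
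- The noise distribution $p_N$ is strictly positive on $\mathcal Y$.

We write

$$
\bar s(x,y;\theta)=s(x,y;\theta)-\log p_N(y),\qquad r(x,y)=\frac{p_{Y|X}(y|x)}{p_N(y)},\qquad \rho=\max_{x,y}r(x,y).
$$

There are two model assumptions, of which the second implies the first.

**Assumption 2.1.** For some $\theta^*\in\Theta$, $\;p_{Y|X}(y|x)=p(y|x;\theta^*)$ for all $x,y$.

**Assumption 2.2.** For some $(\theta^*,\gamma^*)\in\Theta\times\Gamma$, $\;p_{Y|X}(y|x)=\exp(s(x,y;\theta^*)-\gamma^*)$ for all $x,y$.

## 3 Two Estimation Algorithms

Put $y^{(i,0)}=y^{(i)}$, and draw $y^{(i,1)},\dots,y^{(i,K)}$ from $p_N$, independently of each other and of the data. The ranking estimator $\hat\theta_R$ maximizes

$$
L_R^n(\theta)=\frac1n\sum_{i=1}^n\log\frac{\exp\bar s(x^{(i)},y^{(i,0)};\theta)}{\sum_{k=0}^K\exp\bar s(x^{(i)},y^{(i,k)};\theta)}.
$$

The binary estimator $(\hat\theta_B,\hat\gamma_B)$ maximizes

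$$
L_B^n(\theta,\gamma)=\frac1n\sum_{i=1}^n\Big\{\log g(x^{(i)},y^{(i,0)};\theta,\gamma)+\sum_{k=1}^K\log\big(1-g(x^{(i)},y^{(i,k)};\theta,\gamma)\big)\Big\},
$$

where $g=e^{\bar s-\gamma}/(e^{\bar s-\gamma}+K)$. Ties may be broken in any measurable way. Each algorithm returns the fitted distribution $p(y|x;\hat\theta)$.

**Theorem 3.1** (Informal; Section 4 has the precise statements). *Fix $K\ge1$. Ranking NCE is consistent under Assumption 2.1, and hence under Assumption 2.2. Binary NCE is consistent under Assumption 2.2, but need not be under Assumption 2.1. As $K\to\infty$, ranking NCE attains the efficiency of the MLE. Binary NCE attains it if $\nabla_\theta\log Z(x;\theta^*)$ is independent of $x$, and exceeds it otherwise.*

### 3.1 A Sketch of the Argument

Each objective is a sum of terms $\log q(j|c)$, where $j$ is the answer to a multiple-choice question $c$.

| Method | Question $c$ | Answer $j$ |
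|---|---|---|
| MLE | $x$ | the label |
| Ranking | $x$ and a shuffled list of $K+1$ labels | the position of the observed label |
| Binary | a pair $(x,y)$ | data or noise |

In each row, the relevant assumption makes $q$ a correct model for the answer. There are finitely many questions and answers, so the objective depends on the data only through a table of frequencies. Near the expected table, the maximizer is a differentiable function of the table. This gives the limit theory for all three estimators at once.

To compare efficiencies, let $f=\nabla_\theta s(X,Y;\theta^*)$. The information available to the MLE is the variance of $f$ that remains once $X$ is known. The information available to ranking NCE is the variance that remains once the shuffled list is known as well. A long list reveals little about $Y$, so the two are close.

### 3.2 The Arguments in Previous Work

Ma and Collins (2018) is the closest work. They obtain consistency from a cross-entropy identity and a uniform law of large numbers. For efficiency they compute the Hessian and the gradient covariance of each objective separately, and then estimate the resulting terms. We keep their cross-entropy idea and their example of inconsistency.

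Singh, Tu and Sindhwani (2023) extend the ranking analysis to general spaces and learned noise distributions. They spell out the reading of the objective as a posterior over positions, which we use. Treating a sampled set of alternatives by conditional likelihood goes back to McFadden (1978), and also underlies nested case-control sampling (Goldstein and Langholz, 1992).

Olmin et al. (2024) relate the gradient of ranking NCE to the Markov kernel of conditional importance sampling. Andrieu, Lee and Vihola (2018, Section 4) prove a minorization for that kernel by Jensen's inequality; see also Lindsten, Douc and Moulines (2015). The Jensen step in Appendix A.1 and its constant $K/(K+2\rho-1)$ are theirs. We apply that step to the information matrix.

Gutmann and Hyvärinen (2012) derive the asymptotic covariance of binary NCE for unconditional models. Barthelmé and Chopin (2015) and Riou-Durand and Chopin (2018) study its behavior with many noise samples. Viewing an estimator as a differentiable function of cell frequencies is classical (see, e.g., Birch, 1964).

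Our contribution is the common reduction, the resulting short proof with a sharper ranking bound, and the correction for the binary method.

## 4 Theory

Theorems 4.1–4.7 are numbered to match those of Ma and Collins, and are proved in Appendix A. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the positive semidefinite order, and $v^{\otimes2}$ for $vv^\top$.

### 4.1 Ranking

Let $\Theta_R^*$ be the set of maximizers of $\mathbb E[L_R^n]$.

**Assumption 4.1** (Identifiability). The only $\theta\in\Theta$ for which $s(x,y;\theta)-s(x,y;\theta^*)$ is a function of $x$ alone is $\theta^*$.

**Theorem 4.1.** *Under Assumption 2.1, $\Theta_R^*=\{\theta\in\Theta: p(\cdot|\cdot;\theta)=p_{Y|X}\}$. This set is a singleton if and only if Assumption 4.1 holds.*

**Assumption 4.2** (Regularity). $\Theta$ is compact and $s$ is continuous in $\theta$.

**Theorem 4.2** (Consistency). *Under Assumptions 2.1 and 4.2, for every $K\ge1$, almost surely*

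$$
\operatorname{dist}(\hat\theta_R,\Theta_R^*)\to0\quad\text{and}\quad p(y|x;\hat\theta_R)\to p_{Y|X}(y|x)\ \text{ for all }x,y.
$$

*If Assumption 4.1 also holds, then $\hat\theta_R\to\theta^*$ almost surely.*

### 4.2 Classification

Let $\Omega_B^*$ be the set of maximizers of $\mathbb E[L_B^n]$.

**Assumption 4.3** (Identifiability). The only $\theta\in\Theta$ for which $s(x,y;\theta)-s(x,y;\theta^*)$ is constant in $(x,y)$ is $\theta^*$.

**Theorem 4.3.** *Under Assumption 2.2, $\Omega_B^*$ consists of the $(\theta,\gamma)\in\Theta\times\Gamma$ with $\exp(s(x,y;\theta)-\gamma)=p_{Y|X}(y|x)$ for all $x,y$. Assumption 4.3 implies that $\Omega_B^*$ is a singleton. The converse holds provided $\gamma^*+c\in\Gamma$ whenever $s(\cdot,\cdot;\theta)-s(\cdot,\cdot;\theta^*)\equiv c$ for some $\theta\in\Theta$.*

The proviso is automatic for $\Gamma=\mathbb R$, and is used tacitly in the original proof.

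**Theorem 4.4** (Consistency). *Under Assumptions 2.2 and 4.2, with $\Gamma$ compact, for every $K\ge1$, almost surely*

$$
\operatorname{dist}\big((\hat\theta_B,\hat\gamma_B),\Omega_B^*\big)\to0\quad\text{and}\quad p(y|x;\hat\theta_B)\to p_{Y|X}(y|x)\ \text{ for all }x,y.
$$

*If Assumption 4.3 also holds, then $(\hat\theta_B,\hat\gamma_B)\to(\theta^*,\gamma^*)$ almost surely.*

### 4.3 Counterexample

The following model is a reparametrization of the example of Ma and Collins. Take $\mathcal X=\mathcal Y=\{0,1\}$, uniform $p_X$ and $p_N$, $\Theta=\Gamma=[-2,2]$, and

$$
s(x,y;\theta)=\theta xy.
$$

Let $a_n$ and $b_n$ be the fractions of observed pairs and of noise pairs that equal $(1,1)$. The binary objective is a logistic regression on the indicator $xy$. It is maximized by matching the odds in each of the two groups, that is, by

$$
2e^{\theta-\gamma}=\frac{a_n}{b_n},\qquad 2e^{-\gamma}=\frac{1-a_n}{1-b_n}.
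$$

Whenever this solution lies in $\Theta\times\Gamma$, we therefore have

$$
\hat\theta_B=\operatorname{logit}a_n-\operatorname{logit}b_n. \tag{2}
$$

Choose $\theta^*$ so that $a=p(1|1;\theta^*)$ lies in $[1/4,1/2]$. Almost surely $a_n\to a/2$ and $b_n\to1/4$, so the solution tends to $\big(\log\frac{3a}{2-a},\,\log\frac3{2-a}\big)$. This point is interior, so (2) holds for all large $n$.

The first coordinate of the limit equals $\theta^*=\log\frac a{1-a}$ only when $a=1/2$. For example, if $a=1/4$, the fitted value of $p_{Y|X}(1|1)$ tends to $3/10$ for every $K$. Thus Assumption 2.1 does not make binary NCE consistent.

### 4.4 Asymptotic Normality and Statistical Efficiency

We say that $\hat\theta$ *has asymptotic covariance $V$* if both

$$
\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,V)\qquad\text{and}\qquad n\,\mathbb E\big[(\hat\theta-\theta^*)^{\otimes2}\big]\to V.
$$

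The scaled mean square error $\operatorname{MSE}_\infty(\hat\theta)=\lim_n\frac nd\mathbb E\|\hat\theta-\theta^*\|^2$ then equals $\operatorname{Tr}(V)/d$. Define

$$
f(x,y)=\nabla_\theta s(x,y;\theta^*),\qquad \mathcal I=\mathbb E\operatorname{Var}\big(f(X,Y)\,|\,X\big),\qquad D=\operatorname{Var}\big(\nabla_\theta\log Z(X;\theta^*)\big).
$$

Since $\nabla_\theta\log Z(X;\theta^*)=\mathbb E[f(X,Y)|X]$, the law of total variance gives $\operatorname{Var}f(X,Y)=\mathcal I+D$.

**Assumption 4.4** (Smoothness). $\theta^*$ is interior to $\Theta$, $s$ is twice continuously differentiable near $\theta^*$, and $\mathcal I$ is nonsingular.

The hypotheses of each theorem below are implied by those of its counterpart in Ma and Collins.

**Theorem 4.5** (MLE). *Under Assumptions 2.1, 4.1, 4.2 and 4.4, the MLE has asymptotic covariance $\mathcal I^{-1}$.*

**Theorem 4.6** (Ranking). *Under the same assumptions, for every $K\ge1$, $\hat\theta_R$ has an asymptotic covariance $V_{R,K}$ satisfying*

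$$
\mathcal I^{-1}\preceq V_{R,K}\preceq\Big(1+\frac{2\rho-1}{K}\Big)\mathcal I^{-1}.
$$

*In particular, $\|V_{R,K}-\mathcal I^{-1}\|$ and $|\operatorname{MSE}_\infty(\hat\theta_R)-\operatorname{MSE}_\infty(\hat\theta^{\rm MLE})|$ are both at most $(2\rho-1)\|\mathcal I^{-1}\|/K$.*

**Theorem 4.7** (Binary). *Suppose Assumptions 2.2, 4.2, 4.3 and 4.4 hold, and that $\Gamma$ is compact with $\gamma^*$ in its interior. For every $K\ge1$, $\hat\theta_B$ has an asymptotic covariance $V_{B,K}$. There is a constant $\kappa$, independent of $K$, such that*

$$
\|V_{B,K}-V_\infty\|\le\kappa/K,\qquad\text{where } V_\infty=(\mathcal I+D)^{-1}\,\mathcal I\,(\mathcal I+D)^{-1}.
$$

*Moreover $0\prec V_\infty\preceq\mathcal I^{-1}$, and $V_\infty=\mathcal I^{-1}$ if and only if $D=0$.*

**Remark 4.1.** Theorem 4.7 shows that $V_{B,K}$ is invertible for large $K$, and that $\operatorname{MSE}_\infty(\hat\theta_B)\le\operatorname{Tr}(\mathcal I^{-1})/d+\kappa/K$ in all cases. Ma and Collins state the two-sided bounds

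$$
\|V_{B,K}-\mathcal I^{-1}\|=O(1/K),\qquad \big|\operatorname{MSE}_\infty(\hat\theta_B)-\operatorname{Tr}(\mathcal I^{-1})/d\big|=O(1/K).
$$

Both hold if $D=0$, and both fail otherwise. The condition $D=0$ is met when $Z(x;\theta)$ is independent of $x$ for all $\theta$ near $\theta^*$, which is the situation described in their introduction. Assumption 2.2 gives this independence only at $\theta^*$. The gap is in their Lemma B.15, which differentiates an identity known only at that point.

**Remark 4.2.** The failure can be checked directly from (2). Take $\theta^*=0$ in Section 4.3. All of their assumptions hold, with $\gamma^*=\log2$, $\mathcal I=1/8$ and $D=1/16$.

Both $a_n$ and $b_n$ have mean $1/4$, and $n\operatorname{Var}(a_n-b_n)=(1+1/K)/8$. The derivative of the logit at $1/4$ is $16/3$, so the delta method gives

$$
V_{B,K}=\frac{32}{9}\Big(1+\frac1K\Big)<8=\mathcal I^{-1}\qquad\text{for all }K\ge1.
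$$

There is no conflict with the Cramér–Rao bound, because the binary estimator is inconsistent at parameter values arbitrarily close to $0$.

## 5 Conclusions

One lemma about frequency tables gives the limit theory of the MLE and of both forms of NCE. Ranking NCE loses at most a factor $1+(2\rho-1)/K$ in variance. Binary NCE builds in the knowledge that the true scores are self-normalized. When that knowledge is correct, it is at least as efficient as the MLE in the limit of many negative examples, and it can be strictly more efficient.

## A Proofs

Let $c$ and $j$ range over finite sets. For each $\beta\in\Lambda\subseteq\mathbb R^m$, let $q_\beta(j|c)$ be a strictly positive conditional distribution. Let $N_1,N_2,\dots$ be i.i.d. copies of a bounded random table $N=(N(c,j))$ whose mean $\nu$ has the form

$$
\nu(c,j)=w(c)\,q_{\beta^*}(j|c),\qquad w(c)>0,\quad\beta^*\in\Lambda. \tag{3}
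$$

For a table $v$, put $M(v,\beta)=\sum_{c,j}v(c,j)\log q_\beta(j|c)$. Let $\nu_n=\frac1n\sum_{i\le n}N_i$, and let $\hat\beta_n$ maximize $M(\nu_n,\cdot)$.

**Lemma A.1.**

*(a) The set of maximizers of $M(\nu,\cdot)$ is $\Lambda^*=\{\beta:q_\beta=q_{\beta^*}\}$.*

*(b) If $\Lambda$ is compact and $q_\beta$ is continuous in $\beta$, then almost surely every limit point of $(\hat\beta_n)$ lies in $\Lambda^*$. Equivalently, $\operatorname{dist}(\hat\beta_n,\Lambda^*)\to0$.*

*(c) Suppose also that $\Lambda^*=\{\beta^*\}$, that $\beta^*$ is interior, and that $q_\beta$ is twice continuously differentiable near $\beta^*$. Put $\phi(c,j)=\nabla_\beta\log q_\beta(j|c)|_{\beta=\beta^*}$ and*

$$
H=\sum_{c,j}\nu(c,j)\,\phi(c,j)^{\otimes2},\qquad S=\sum_{c,j}N(c,j)\,\phi(c,j),\qquad G=\mathbb E[S^{\otimes2}].
$$

*If $H$ is nonsingular, then $\hat\beta_n$ has asymptotic covariance $H^{-1}GH^{-1}$.*

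*Proof.* (a) By (3),

$$
M(\nu,\beta^*)-M(\nu,\beta)=\sum_cw(c)\,\mathrm{KL}\big(q_{\beta^*}(\cdot|c)\,\|\,q_\beta(\cdot|c)\big).
$$

This is nonnegative and vanishes exactly on $\Lambda^*$.

(b) Suppose $v_n\to\nu$ and $\beta_n$ maximizes $M(v_n,\cdot)$. Passing to the limit in $M(v_n,\beta_n)\ge M(v_n,\beta^*)$ shows that every limit point of $(\beta_n)$ lies in $\Lambda^*$. By the strong law, this applies almost surely to $v_n=\nu_n$.

(c) Differentiating $\sum_jq_\beta(j|c)=1$ once and twice gives

$$
\nabla_\beta M(\nu,\beta^*)=\mathbb E S=0,\qquad\nabla_\beta^2M(\nu,\beta^*)=-H.
$$

Apply the implicit function theorem to the $C^1$ map $\nabla_\beta M$. It gives an open neighborhood $U\subseteq\Lambda$ of $\beta^*$ such that, for small $\delta$, $M(\nu+\delta,\cdot)$ has exactly one stationary point in $U$, and this point is

$$
\beta^*+H^{-1}\sum_{c,j}\delta(c,j)\phi(c,j)+o(\|\delta\|).
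$$

By the argument in (b), all maximizers lie in $U$ when $\delta$ is small, so they equal this point. Take $\delta=\delta_n:=\nu_n-\nu$, and let $S_i$ be the copy of $S$ built from $N_i$. Then

$$
\hat\beta_n-\beta^*=H^{-1}\frac1n\sum_{i=1}^nS_i+e_n,\qquad\|e_n\|\le\eta_n\|\delta_n\|, \tag{4}
$$

where $\eta_n\to0$ almost surely. We may take the $\eta_n$ bounded by a constant: for small $\delta_n$ this follows from the expansion, and for other $\delta_n$ from the boundedness of $\Lambda$.

An average of $n$ bounded, centered i.i.d. vectors has fourth moment $O(n^{-2})$. By Cauchy–Schwarz and bounded convergence,

$$
n\,\mathbb E\|e_n\|^2\le\big(\mathbb E\eta_n^4\big)^{1/2}\big(n^2\,\mathbb E\|\delta_n\|^4\big)^{1/2}\to0.
$$

So $\sqrt n(\hat\beta_n-\beta^*)$ is within $o(1)$ in $L^2$ of $n^{-1/2}\sum_iH^{-1}S_i$. The latter has covariance $H^{-1}GH^{-1}$ and obeys the central limit theorem. ∎

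If $N$ is the indicator of a single random pair $(C,J)$, then $G=H=\mathbb E[\phi(C,J)^{\otimes2}]$, and the asymptotic covariance is $H^{-1}$.

**Proof of Theorem 4.5.** Take $(C,J)=(X,Y)$ and $q_\theta(y|x)=p(y|x;\theta)$. Two softmax distributions agree exactly when their scores differ by a constant, so Assumption 4.1 gives $\Lambda^*=\{\theta^*\}$. Here $\phi(X,Y)=f(X,Y)-\mathbb E[f(X,Y)|X]$, and so $H=\mathcal I$. ∎

### A.1 Proofs for Ranking Loss

For each example, draw $J$ uniformly from $\{0,\dots,K\}$, and swap the observed label into position $J$ of the list of $K+1$ labels. Let $C$ consist of $X$ and the resulting list. For $c=(x,y_0,\dots,y_K)$, define

$$
q_\theta(j|c)=\frac{\exp\bar s(x,y_j;\theta)}{\sum_k\exp\bar s(x,y_k;\theta)},\qquad\mu(c)=p_X(x)\prod_{k=0}^Kp_N(y_k),
$$

and abbreviate $r_k=r(x,y_k)$, $f_k=f(x,y_k)$ and $R=\sum_kr_k$.

The swap does not change the denominator, so $L_R^n$ is the average of $\log q_\theta(J|C)$ over the examples. Under Assumption 2.1, $\exp\bar s(x,y;\theta^*)=Z(x;\theta^*)\,r(x,y)$, and hence $q_{\theta^*}(j|c)=r_j/R$. Therefore

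$$
\mathbb P(C=c,J=j)=\frac{\mu(c)\,r_j}{K+1}=\frac{\mu(c)\,R}{K+1}\;q_{\theta^*}(j|c). \tag{5}
$$

This is condition (3) for the indicator of $(C,J)$.

**Proof of Theorems 4.1 and 4.2.** We have $q_\theta=q_{\theta^*}$ exactly when $s(x,y;\theta)-s(x,y;\theta^*)$ is constant along every list. Since $K\ge1$, any two labels share a list. So the condition says that this difference depends only on $x$, or equivalently that $p(\cdot|\cdot;\theta)=p_{Y|X}$.

Lemma A.1(a) now gives Theorem 4.1. Lemma A.1(b) and the continuity of $p(y|x;\theta)$ on the compact set $\Theta$ give Theorem 4.2. ∎

**Proof of Theorem 4.6.** Here $\phi(c,j)=f_j-\sum_kq_{\theta^*}(k|c)f_k$. The label in position $J$ is the observed label $Y$, so

$$
H=\mathbb E\operatorname{Var}\big(f(X,Y)\,|\,C\big)\preceq\mathbb E\operatorname{Var}\big(f(X,Y)\,|\,X\big)=\mathcal I.
$$

The inequality holds because $C$ determines $X$.

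For a lower bound, recall that a vector equal to $f_j$ with probability $q_j$ has variance $\sum_{j<k}q_jq_k(f_j-f_k)^{\otimes2}$. Apply this with $q_j=r_j/R$ and average over $C$ using (5). By the symmetry of $\mu$, the $K(K+1)/2$ pairs contribute equally, so

$$
H=\frac K2\,\mathbb E_\mu\Big[\frac{r_0r_1}{R}\,(f_0-f_1)^{\otimes2}\Big].
$$

Condition on $(x,y_0,y_1)$. Under $\mu$, each of $r_2,\dots,r_K$ has conditional mean $1$, so $R$ has conditional mean at most $2\rho+K-1$. Jensen's inequality for $1/R$ gives

$$
H\succeq\frac{K}{K+2\rho-1}\cdot\frac12\,\mathbb E_\mu\big[r_0r_1(f_0-f_1)^{\otimes2}\big]=\frac{K}{K+2\rho-1}\,\mathcal I.
$$

The equality holds because the weight $r_0r_1$ turns $y_0$ and $y_1$ into independent draws from $p_{Y|X}(\cdot|x)$.

Thus $H$ is nonsingular, and Lemma A.1(c) gives $V_{R,K}=H^{-1}$. Inverting the two bounds on $H$ completes the proof. ∎

When $r\equiv1$ we have $R=K+1$ and $V_{R,K}=(1+1/K)\mathcal I^{-1}$. So the rate $1/K$ cannot be improved.

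### A.2 Proofs for Binary Classification Loss

Take $\beta=(\theta,\gamma)$, $c=(x,y)$, $j\in\{+,-\}$ and $q_\beta(+|x,y)=g(x,y;\theta,\gamma)$. For one example, let $N(x,y,+)$ be the indicator that the observed pair is $(x,y)$, and let $N(x,y,-)$ count its noise pairs equal to $(x,y)$. Then $L_B^n(\beta)=M(\nu_n,\beta)$, and

$$
\nu(x,y,+)=p_X(x)p_N(y)\,r(x,y),\qquad\nu(x,y,-)=p_X(x)p_N(y)\,K.
$$

Under Assumption 2.2, $q_{\beta^*}(+|x,y)$ equals $\sigma:=r/(r+K)$. So (3) holds with $w=p_Xp_N(r+K)$.

**Proof of Theorems 4.3 and 4.4.** The function $g$ is strictly increasing in $s-\gamma$. Hence $q_\beta=q_{\beta^*}$ exactly when

$$
s(x,y;\theta)-s(x,y;\theta^*)=\gamma-\gamma^*\quad\text{for all }x,y.
$$

With Lemma A.1(a), this gives the description of $\Omega_B^*$ and both statements about uniqueness. On $\Omega_B^*$ we have $p(\cdot|\cdot;\theta)=p_{Y|X}$, so Lemma A.1(b) and continuity give Theorem 4.4. ∎

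**Proof of Theorem 4.7.** Let $u(x,y)\in\mathbb R^{d+1}$ be $f(x,y)$ with the coordinate $-1$ appended. Then $\phi=(1-\sigma)u$ for $j=+$, and $\phi=-\sigma u$ for $j=-$. A subscript $k$ will denote evaluation at $X$ and the $k$th label of an example, with $k=0$ for the observed label. Using $K\sigma=r(1-\sigma)$, we get

$$
H=\mathbb E\big[(1-\sigma_0)\,u_0^{\otimes2}\big],\qquad S=(1-\sigma_0)u_0-\sum_{k=1}^K\sigma_ku_k,\qquad\mathbb E[S|X]=0.
$$

The terms of $S$ are independent given $X$, so

$$
G=\mathbb E\operatorname{Var}\big((1-\sigma_0)u_0\,|\,X\big)+K\,\mathbb E\operatorname{Var}\big(\sigma_1u_1\,|\,X\big).
$$

Put $W=\mathbb E[u_0^{\otimes2}]$. Since $u$ is bounded and $0<\sigma\le\rho/K$,

$$
H=W+O(1/K),\qquad G=\begin{pmatrix}\mathcal I&0\\0&0\end{pmatrix}+O(1/K). \tag{6}
$$

The last diagonal entry of $W$ is $1$, and its Schur complement is $\operatorname{Var}f(X,Y)=\mathcal I+D\succ0$. Hence $W\succ0$, and the upper-left $d\times d$ block of $W^{-1}$ is $(\mathcal I+D)^{-1}$.

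Also $1-\sigma\ge1/(1+\rho)$, so $H\succeq W/(1+\rho)$ for every $K\ge1$. Thus Lemma A.1(c) applies, and $H^{-1}=W^{-1}+O(1/K)$. By (6), the upper-left block of $H^{-1}GH^{-1}$ is

$$
V_{B,K}=(\mathcal I+D)^{-1}\,\mathcal I\,(\mathcal I+D)^{-1}+O(1/K)=V_\infty+O(1/K).
$$

Finally,

$$
V_\infty^{-1}=\mathcal I+2D+D\,\mathcal I^{-1}D\succeq\mathcal I,
$$

with equality if and only if $D=0$. ∎
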